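# Labelling the Solutions of Locally-identified SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Structural Vector Autoregression (SVAR) is only locally identified, several isolated structural points fit the same reduced form, and one would like to treat each as a separate economic model. This paper asks whether that is possible: can the points be given labels that stay fixed as the parameters move? We answer the question, in every dimension, for the schemes that exclude exactly one of the two contemporaneous coefficients linking each pair of variables. Three properties are equivalent: consistent labels exist, the model can be solved by square roots, and the scheme is assembled from recursive chains and feedback rings of width at most two. When these properties hold we construct the labels. They always hold with four or fewer variables, first fail with five, and fail for almost all large schemes. We also exhibit closed paths of reduced forms that permute the solutions without bringing any two together. On such a path no enumeration of the identified set can be estimated uniformly consistently.

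## I. Introduction

Non-recursive SVARs often return more than one answer. Bacchiocchi and Kitagawa (2025, henceforth BK) show that common identifying restrictions leave finitely many observationally equivalent structural points, and they provide methods to compute and report all of them. To summarize sampling uncertainty, their fixed-label procedure matches these points across reduced-form draws by ranking one impulse response. Each label can then be read as an economic hypothesis.

That reading presumes that the solutions have an identity. This paper asks whether they do. Suppose the structural parameters move continuously and the rank condition for local identification holds throughout. Can they arrive at a different point with the same reduced form? If so, every labelling rule must switch somewhere along the way, whichever response is used to anchor it.

We give a complete answer for the class obtained from the Cholesky scheme by dropping the requirement of a causal ordering. For each pair of variables, one may enter the other's equation contemporaneously, and the reverse effect is excluded. There are $2^{n(n-1)/2}$ such schemes, and they include the New-Keynesian SVAR studied by BK.

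Our main result is that labels exist if and only if the scheme is *narrow*, a property that can be read from its graph. The same property characterizes the schemes that can be solved by square roots. In narrow schemes the rank condition factors, and the signs of its factors supply the labels. In all other schemes labelling fails even within arbitrarily small neighbourhoods of a single structural point.

Our second result concerns a stronger failure, which appears in a nine-variable scheme. The reduced form can travel around a closed path on which the number of solutions is constant and all solutions stay apart, and yet two of them return exchanged.

### I.1 Related literature

Rubio-Ramírez, Waggoner and Zha (2010) characterize exact identification. BK treat local identification and raise the matching of solutions as a computational problem, without studying whether a consistent matching exists.

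The closest econometric antecedent is the *identification principle* of Hamilton, Waggoner and Zha (2007). It places the boundaries of a normalized parameter region where local identification fails. Within our class, Proposition 1 says exactly when cutting along the failure of the rank condition separates all equivalent points.

In the graphical models literature, Drton, Foygel and Sullivant (2011, Lemma 9) show that a single directed cycle has at most two solutions. Améndola et al. (2020) prove that the graphs we study have the expected dimension. Neither paper considers labels.

Several ideas are borrowed from other fields. In robotics, a manipulator that can change solution without meeting a singularity is called cuspidal. It is known there that a triple solution produces this behaviour and that solvability by quadratic equations prevents it (Wenger, 2007; Salunkhe et al., 2022). Our junctions adapt the first observation. Permutations of real solutions along loops are studied by Hauenstein and Regan (2020).

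Our analysis of rings reduces them to the matrix equation of Engwerda, Ran and Rijkeboer (1993). It then uses classical spectral factorization and root flipping, familiar from non-fundamental representations (Lippi and Reichlin, 1994). The combinatorial Lemma 8 can be extracted from Latka (2003) and Liu (2015), and we include a short direct proof. What is new, to our knowledge, is the classification and its consequences for SVARs.

Section II sets out the framework and Section III gives two examples. Section IV contains the classification, Section V turns to inference, and Section VI concludes. All proofs are in Appendices A–C.

## II. Econometric framework

Consider the SVAR
$$Ay_t=A_+x_t+\varepsilon_t,\qquad \varepsilon_t\sim N(0,I_n),$$
where $x_t$ contains a constant and lags, and $A_+$ is unrestricted. Let $\Sigma$ be the reduced-form covariance matrix. The identification problem is to solve
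$$A'A=K,\qquad K\equiv\Sigma^{-1}.$$
Two matrices are *equivalent* if they have the same $K$.

A *scheme* is a tournament on the variables: each pair is joined by exactly one arc. The arc $j\to i$ means that $a_{ij}$ is free and $a_{ji}=0$. Let $\mathcal M$ be the linear space of matrices with these zeros. A matrix in $\mathcal M$ is *admissible* if it is nonsingular and has a positive diagonal.

Among all sets of $n(n-1)/2$ off-diagonal zeros, these schemes are precisely the ones that satisfy the rank condition at $A=I_n$ (Améndola et al., 2020, Lemma 6). Everything below also applies to zeros in the impact matrix, normalized on its own diagonal. Its transpose then takes the place of $A$, and $\Sigma$ takes the place of $K$.

### II.1 Consistent labels

Let $\Delta(A)$ be the determinant of the linear map that sends a skew-symmetric matrix $H$ to the restricted entries of $HA$, with the sign chosen so that $\Delta(I_n)=1$. The rank condition of BK (Corollary 1) is $\Delta(A)\neq0$. We call an admissible matrix that satisfies it *regular*.

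**Definition 1 (Consistent labelling).** A consistent labelling is a locally constant function on the regular matrices that takes different values at any two distinct equivalent ones.

Such a function exists if and only if no path of regular matrices joins two distinct equivalent points. The definition allows the number of solutions to vary with $\Sigma$, and it asks nothing at points where the rank condition fails.

**Definition 2 (Solvability by square roots).** A scheme is solvable by square roots if the entries of $A$, viewed as functions on $\mathcal M$, lie in a field obtained from $\mathbb C(\Sigma)$ by finitely many quadratic extensions.

## III. Labelling: two examples

### III.1 The New-Keynesian SVAR

BK's three-variable example sets $a_{13}=a_{21}=a_{32}=0$. With the loop gain $\gamma=a_{12}a_{23}a_{31}/(a_{11}a_{22}a_{33})$,
$$\det A=a_{11}a_{22}a_{33}(1+\gamma),\qquad \Delta=a_{11}a_{22}a_{33}(1-\gamma).$$
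Two distinct equivalent solutions have reciprocal gains, and a regular path cannot cross $|\gamma|=1$. "Weak feedback" and "strong feedback" are therefore consistent labels.

### III.2 A five-variable SVAR without labels

Let $\mathcal D$ be the graph with the nine arcs
$$1\to2\to3\to1,\qquad 1\to4\to5\to1,\qquad 3\to4,\qquad 3\to5,\qquad 2\to5 .$$
Complete it with $2\to4$ and consider
$$A(e,t)=\begin{pmatrix}1&0&t&0&-1\\1&1&0&0&0\\0&t&1&0&0\\e&0&-t&1&0\\0&-1&t&1&1\end{pmatrix}.$$
When $e=1$, the third column is orthogonal to the others, so $A(1,1)$ and $A(1,-1)$ are equivalent. Their impact responses to the third shock are
$$\tfrac14(-3,3,1,4,-2)'\qquad\text{and}\qquad\tfrac14(3,-3,1,-4,2)' .$$
They disagree on the sign of the response of every variable except the third.

Appendix C shows that $\det A=2-e+3t^2$ and $\pm\Delta=e(1-e)-3(1+e)t^2$. Start from $(e,t)=(1,1)$, raise $e$ to $3/2$, lower $t$ to $-1$, and return $e$ to $1$. Every matrix on this path is regular. The two contradictory solutions must therefore carry the same label.

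## IV. Theory of labelling in SVAR models

### IV.1 Chains and rings

Partition the variables into non-empty *sectors* $S_1,\dots,S_m$. The arcs inside a sector are arbitrary and define that sector's own scheme.

**Definition 3 (Chains, rings and narrow schemes).** The partition is

- a *chain* if $m=2$ and all arcs between the sectors go from $S_1$ to $S_2$;
- a *ring* if $m=2k+1\ge3$ and every variable of $S_j$ points to every variable of $S_{j+1},\dots,S_{j+k}$, with indices taken modulo $m$.

Let $d_j$ be the number of outside variables that enter the equations of $S_j$. The *width* is $w=\min_jd_j$, which is zero for a chain. A scheme is *narrow* if it has one variable, or if it is a chain or a ring of width at most two whose sectors are all narrow.

Cholesky schemes are iterated chains. The example of Section III.1 is a ring of width one. The width of a three-sector ring is the size of its smallest sector.

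### IV.2 Conditions for consistent labelling

Call an admissible $A^\circ$ a *junction* if $\nabla\Delta(A^\circ)\neq0$ and every neighbourhood of $A^\circ$ contains three distinct equivalent regular points.

**Proposition 1 (Necessary and sufficient condition for consistent labelling).** *For any scheme, the following are equivalent:*

1. *it has a consistent labelling;*
2. *it is narrow;*
3. *it is solvable by square roots;*
4. *it has no junction.*

*Every neighbourhood of a junction contains a regular path that joins two distinct equivalent points.*

*Proof.* See Appendix C.

Outside the narrow class, the identification principle cannot separate all equivalent points. After removing every point where the rank condition fails, where $A$ is singular, or where a diagonal coefficient vanishes, some connected piece still contains an equivalent pair.

**Corollary 1 (Frequency of labelled schemes).** *All schemes with $n\le4$ have consistent labellings. Exactly 240 of the 1024 schemes with $n=5$ do not. In general, at most $16^n\,n!$ of the $2^{n(n-1)/2}$ schemes have one.*

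*Proof.* See Appendix C.

### IV.3 Constructing the labels

Take a chain or a ring of any width. Number the sectors so that $d_1=w$, and put $k=1$ for a chain. Write $A=L+R$, where $L$ holds the blocks on and below the block diagonal. Then $L_{ij}=0$ unless $0\le i-j\le k$, and $R_{ij}=0$ unless $j-i>k$. The non-zero columns of $R$ belong to the set $E$ of the $w$ outside variables that enter the equations of $S_1$. Define
$$p(\zeta)=\det(L+\zeta R)=p_0+p_1\zeta+\dots+p_w\zeta^w .$$
If $L$ is invertible, then $p(\zeta)=p_0\prod_{a=1}^w(1+\zeta\lambda_a)$, where the *loop gains* $\lambda_a$ are the eigenvalues of the $E\times E$ block of $\Gamma=L^{-1}R$. Let $\Delta_j$ be the function $\Delta$ of the scheme on $S_j$.

**Proposition 2 (Factorization of the rank condition).** *In a chain or ring, the coefficients of $p(\zeta)p(1/\zeta)$ are polynomials in $K$. If $L$ is invertible, then*
$$\Delta(A)=\prod_{j=1}^m\Delta_j(A_{jj})(\det A_{jj})^{d_j}\ \prod_{a}(1-\lambda_a)\prod_{a<b}(1-\lambda_a\lambda_b).\tag{1}$$

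*Proof.* See Appendix A.

Since $p_0=\prod_j\det A_{jj}$, for $w\le2$ Eq. (1) becomes the polynomial identity
$$\Delta=\rho\prod_j\Delta_j(A_{jj})(\det A_{jj})^{d_j-w},\qquad \rho=\begin{cases}1&w=0,\\ p(-1)&w=1,\\ p(-1)\,(p_0-p_2)&w=2.\end{cases}\tag{2}$$

For a narrow scheme, define a list of polynomials recursively. The list of a single variable is empty. Otherwise the list contains:

- $p(-1)$ if $w\ge1$, and $p_0-p_2$ if $w=2$;
- $\det A_{jj}$ for each sector with $d_j>w$;
- the list of each sector, evaluated at $A_{jj}$.

**Proposition 3 (Labels for narrow schemes).** *In a narrow scheme, the signs of $\det A$ and of the polynomials in its list form a consistent labelling. The scheme is also solvable by square roots.*

*Proof.* See Appendix C.

These labels need no anchoring response and no matching across reduced-form draws.

## V. Inference with labelled solutions

The path in Section III.2 is regular, but other solutions with the same reduced forms might merge along it. One could hope to recover labels by considering only reduced forms at which all solutions are regular and well separated. The next result shows that this too can fail.

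**Proposition 4 (Closed paths that permute the solutions).** *Let $s\ge2$, and consider the ring of $n=4s+1$ single variables, in which each variable enters the next $2s$ equations. For every permutation $\sigma$ of $\{1,\dots,s\}$ there is a closed path of covariance matrices with these properties:*

1. *at each point of the path there are exactly $2^s$ admissible solutions, all regular;*
2. *the solutions at the starting point can be indexed by the sets $I\subseteq\{1,\dots,s\}$ so that continuation around the path carries solution $I$ to solution $\sigma(I)$.*

*Proof.* See Appendix C.

For $n=9$ there are four solutions, and two of them change places. Any impulse response used to rank them must tie somewhere on the path, although the solutions themselves never approach each other.

Fix such a path with $\sigma$ different from the identity, and let $\mathcal C$ be its image. Let $\delta>0$ be the smallest distance between two solutions that share a $\Sigma\in\mathcal C$. Hold the reduced-form lag coefficients and initial conditions fixed.

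**Corollary 2 (No uniformly consistent labelled estimator).** *Let $A^{(1)}(\Sigma),\dots,A^{(2^s)}(\Sigma)$ be any enumeration of the solutions on $\mathcal C$. For every sample size and every estimator,*
$$\sup_{\Sigma\in\mathcal C}\ \Pr\nolimits_\Sigma\Big(\max_i\big\|\hat A^{(i)}-A^{(i)}(\Sigma)\big\|\ge\delta/3\Big)\ge\frac12 .$$

*Proof.* See Appendix C.

These results do not affect the coverage of BK's projection confidence sets, which concerns the identified set as a whole. They limit the interpretation of the components. Labels always exist near one reduced form at which all solutions are regular, but they need not extend to the rest of the parameter space.

## VI. Conclusion

Among schemes that exclude one direction of each contemporaneous link, the solutions can be treated as separate models exactly when the scheme is narrow. These are also exactly the schemes that can be solved by square roots.

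The classification does not cover schemes that exclude both directions of some link, or those with calibrated or cross-equation restrictions. Whether labelling and solvability by square roots remain equivalent in those classes is open.

## Appendix A. The algebra of chains and rings

Let $J(A)$ be the Jacobian determinant of $A\mapsto A'A$ on $\mathcal M$, scaled so that $J(I_n)=1$. We first show that
$$J=\det A\cdot\Delta.\tag{3}$$
Up to a constant, $J$ is the determinant of the map that sends an arbitrary matrix $\dot A$ to $A'\dot A+\dot A'A$ together with the restricted entries of $\dot A$. Substitute $\dot A=(S+H)A$, with $S$ symmetric and $H$ skew-symmetric. The substitution has determinant proportional to $(\det A)^n$. The composite map has first component $2A'SA$, so it is block triangular, with determinant proportional to $(\det A)^{n+1}\Delta$. This proves Eq. (3).

In particular, $A\mapsto K$ is a local diffeomorphism at every regular point.

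### Proof of Proposition 2

Put $P=L'L$, $N=L'R$ and $K_0=P+R'R$. The matrices $P$ and $K_0$ are supported on the *band* of blocks with $|i-j|\le k$. The matrix $N$ is supported on the blocks with $j-i>k$. Hence $K=K_0+N+N'$ determines $K_0$ and $N$ linearly. With $A(\zeta)=L+\zeta R$,
$$A(1/\zeta)'A(\zeta)=K_0+\zeta N+\zeta^{-1}N'.\tag{4}$$
Taking determinants proves the first claim.

For the second claim, factor $A\mapsto K$ into three maps.

*The map $R\mapsto N$, with $L$ fixed.* Each column of $R$ is multiplied by a leading principal block of $L'$. The Jacobian therefore contains one factor $\det A_{ii}$ for each variable of a later sector that enters the equations of $S_i$.

*The map $L\mapsto P$.* For $j\le i$, the block $P_{ij}$ equals $A_{ii}'L_{ij}$ plus terms from later block rows. The Jacobian is block triangular. Sector $i$ contributes its own Jacobian $J_i(A_{ii})$, and one factor $\det A_{ii}$ for each variable of an earlier sector that enters its equations.

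Combining these two steps, $A\mapsto(P,N)$ has Jacobian proportional to
$$\prod_jJ_j(A_{jj})(\det A_{jj})^{d_j}.\tag{5}$$

*The map $P\mapsto K_0=P+N'P^{-1}N$, with $N$ fixed.* Since $P^{-1}N=\Gamma$, its derivative is $\dot P\mapsto\dot P-\Gamma'\dot P\Gamma$. The second term takes values in the symmetric matrices supported on $E\times E$. On that space its eigenvalues are $\lambda_a\lambda_b$, $a\le b$. The Jacobian is thus $\prod_{a\le b}(1-\lambda_a\lambda_b)$.

Multiply the Jacobians, apply Eq. (3) to the scheme and to each sector, and divide by $\det A=\prod_j\det A_{jj}\prod_a(1+\lambda_a)$. Evaluation at $I_n$ fixes the constant, and continuity covers singular $A$. ∎

**Lemma 1 (Uniqueness).** *Let $A,A^*$ be real or complex matrices in $\mathcal M$ with the same $K$ and the same $p$. Suppose that $p_0\ne0$ and $\lambda_a\lambda_b\neq1$ for all $a\le b$. Then $A^*=QA$, where $Q$ is block diagonal and $Q'Q=I_n$.*

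*Proof.* By Eq. (4),
$$Q(\zeta)\equiv A^*(\zeta)A(\zeta)^{-1}=[A^*(1/\zeta)']^{-1}A(1/\zeta)' .$$
The first expression has no finite pole away from the zeros of $p$. The second has no pole at those zeros or at infinity. So $Q(\zeta)$ is constant and equals $L^*L^{-1}$. It is block triangular and orthogonal, hence block diagonal. ∎

**Lemma 2 (Root flipping).** *Let $L$ be invertible and $\Gamma'U=U\Lambda$, where $U$ has full column rank and $\Lambda$ is invertible. Put $G=U'P^{-1}U$. Suppose that an invertible symmetric $\Xi$ solves $\Lambda'\Xi\Lambda=\Xi+G$. Then $P^*=P+U\Xi^{-1}U'$ is invertible, is supported on the band, and satisfies*
$$P^*+N'P^{*-1}N=K_0 .$$
*The spectrum of $\Gamma^*=P^{*-1}N$ is that of $\Gamma$, with the eigenvalues of $\Lambda$ replaced by their reciprocals.*

*Proof.* The rows of $U=\Gamma'U\Lambda^{-1}$ outside $E$ vanish, and $E\times E$ lies in the band. Woodbury's formula gives
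$$P^{*-1}=P^{-1}-P^{-1}U(\Lambda'\Xi\Lambda)^{-1}U'P^{-1}.$$
Since $N'P^{-1}U=U\Lambda$, we get $N'P^{*-1}N=N'P^{-1}N-U\Xi^{-1}U'$, which is the stated identity.

The subspace $\ker U'$ is invariant under $\Gamma$, and $\Gamma^*=\Gamma$ on it. Also $(I+G\Xi^{-1})U'\Gamma^*=U'\Gamma=\Lambda'U'$, and therefore $U'\Gamma^*=\Xi\Lambda^{-1}\Xi^{-1}U'$. This gives the spectrum on the quotient by $\ker U'$. ∎

**Lemma 3 (Prescribing the loop gains).** *In a ring, let $r\le k$, or let $r=3\le w$. There is a directed path starting at a variable $v_0$, together with $r$ arcs from the path back to $v_0$, with the following property. All these arcs join different sectors. The matrix with unit diagonal, ones on the path, coefficients $\pm c_1,\dots,\pm c_r$ on the returning arcs, and zeros elsewhere has*
$$p(\zeta)=1+c_1\zeta+\dots+c_r\zeta^r .$$

*Proof.* An arc between sectors advances by between $1$ and $k$ positions around the ring. A cycle with total advance $jm$ has exactly $j$ arcs in $R$. All cycles of our matrix pass through $v_0$. It is therefore enough to find returning arcs that close cycles with total advances $m,2m,\dots,rm$. We list cumulative positions along the path.

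- If $r\le k$, use $0,k,2k,\dots,2rk$, which are distinct modulo $m$. Return from $2jk$, for $j=1,\dots,r$.
- If $k=1$ and $w\ge3$, every sector has at least three variables. Use $0,1,\dots,8$, and return from $2,5,8$.
- If $k=2$ and $w\ge3$, no two adjacent sectors are singletons. Choose the origin so that only the sectors at positions $0$ and $2$ can be singletons. Use $0,2,4,6,8,9,11,13$, which visits these two sectors once and the others twice. Return from $4,9,13$.

When a sector is revisited, use a new variable. ∎

## Appendix B. Junctions

**Lemma 4 (Consequences of a junction).** *Every neighbourhood of a junction contains a regular path joining two distinct equivalent points. A scheme with a junction is not solvable by square roots.*

*Proof.* The map $A\mapsto K$ is not locally injective at the junction $A^\circ$, so $\Delta(A^\circ)=0$. Since $\nabla\Delta(A^\circ)\ne0$, the set $\{\Delta=0\}$ cuts arbitrarily small neighbourhoods into exactly two connected pieces. Two of the three equivalent points lie in the same piece. This proves the first claim.

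By Eq. (3), $J(A^\circ)=0$ and $\nabla J(A^\circ)\neq0$, so the derivative of $A\mapsto K$ has corank one. In local analytic coordinates the map is $(t,u)\mapsto(g(t,u),u)$, where $u$ consists of all but one of the distinct entries of $K$. In these coordinates $J$ is a non-vanishing multiple of $g_t$.

Three equivalent points share the same $u$ and $g$. By Rolle's theorem, $g_t(\cdot,u)$ has two zeros between them. Letting the points approach $A^\circ$ gives $g_{tt}=0$ there. Hence $\partial g_t/\partial u_1\ne0$ for some coordinate $u_1$. Writing $u=(u_1,\tilde u)$, the function $g_t$ is locally a non-vanishing multiple of $u_1-\psi(t,\tilde u)$, with $\psi$ analytic.

Fix $\tilde u$ at its value for a nearby equivalent triple. The function $\psi(\cdot,\tilde u)$ takes the same value twice. It is not constant, because the three points are regular. It therefore has a local extremum $t_*$, at which $\psi-\psi(t_*,\tilde u)$ vanishes to finite even order. With $u_*=(\psi(t_*,\tilde u),\tilde u)$, the function $g(\cdot,u_*)-g(t_*,u_*)$ has a zero at $t_*$ of odd order $\mu\ge3$.

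Keep $u=u_*$ and move $g$ around a small complex circle centred at $g(t_*,u_*)$. This permutes $\mu$ simple complex solutions cyclically. The cycle persists when the loop is perturbed to avoid any given algebraic hypersurface. The monodromy group of $A\mapsto K$ thus has an element of order divisible by $\mu$.

The monodromy group of a dominant, generically finite map of irreducible complex varieties is the Galois group of the normal closure of the associated field extension (Harris, 1979). Solvability by square roots would make this a 2-group, which is impossible. ∎

**Lemma 5 (Inheritance).** *Let $A^\circ$ be a junction of the scheme induced on a set $X$ of variables. For $v\notin X$, let $C(v)$ be the set of variables in $X$ to which $v$ points. If the principal minor of $A^\circ$ on each $C(v)$ is non-zero, then $A^\circ\oplus I$ is a junction of the full scheme. Empty minors equal one.*

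*Proof.* At $A_X\oplus I$, the map defining $\Delta$ splits into separate systems: one for $H_{XX}$, one for each row $h'=H_{vX}$, and one for each entry of $H$ between variables outside $X$. The system for $v$ consists of $-h_i$ for $i\notin C(v)$ and $(h'A_X)_i$ for $i\in C(v)$. Hence
$$\Delta(A_X\oplus I)=\pm\Delta_X(A_X)\prod_{v\notin X}\det (A_X)_{C(v),C(v)} .$$
The non-zero gradient and the regular equivalent triples both carry over. ∎

**Lemma 6 (Five variables).** *Both schemes that complete $\mathcal D$ have a junction at which all principal minors are positive.*

*Proof.* Let
$$A_h=\begin{pmatrix}1&0&2&0&1\\1&1&0&0&0\\0&1&1&0&0\\1&0&0&1&0\\0&h&0&1&1\end{pmatrix},$$
and let $A^\circ$ be this matrix at $h=0$. It belongs to both schemes. Its only cycles are $1\to2\to3\to1$ and $1\to4\to5\to1$, with gains $2$ and $1$. They share a variable, so every principal minor lies in $\{1,2,3,4\}$.

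*The gradient.* Set the entries $(1,4),(2,3),(2,5),(3,5),(3,4),(4,5)$ of $HA_h$ to zero. Elimination with pivots $\pm1$ gives
$$H_{14}=H_{45}=-H_{15},\quad H_{23}=2H_{12},\quad H_{25}=H_{12},\quad H_{35}=-H_{34}=H_{13}.$$
The restriction on the pair $\{2,4\}$, in either direction, determines $H_{24}$ with pivot $\pm1$. The remaining entries $(1,2),(3,1),(5,1)$ become
$$H_{12}+H_{13}+hH_{15},\qquad -2H_{12}-2H_{13},\qquad -H_{12}.$$
Thus $\Delta(A_h)=\pm2h$, and $\nabla\Delta(A^\circ)\neq0$.

*Equivalent points.* Let $\mathcal M_0\subset\mathcal M$ be the 13-dimensional subspace on which $a_{24}=a_{42}=a_{52}=0$. It maps into the 13-dimensional space $K_{24}=K_{25}=0$. With $C=\{1,4,5\}$, on $\mathcal M_0$ we have
$$K_{12}=a_{21}a_{22},\quad K_{22}=a_{22}^2+a_{32}^2,\quad K_{23}=a_{32}a_{33},$$
$$K_{14}=a_{41}a_{44},\quad K_{44}=a_{44}^2+a_{54}^2,\quad K_{45}=a_{54}a_{55},\quad K_{55}=a_{55}^2+a_{15}^2,\quad K_{15}=a_{11}a_{15},$$
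and $K_{C3}=A_{CC}'A_{C3}$. Given $s=a_{21}^2$ and $t=a_{41}^2$, these equations can be solved successively near $A^\circ$. So $s$, $t$ and these eleven entries of $K$ are local coordinates on $\mathcal M_0$.

Fix the eleven entries at their values at $A^\circ$. Then $a_{33}^2=s/(2s-1)$, $a_{11}^2=(2t-1)/(3t-2)$, $K_{C3}=(2,0,2)'$, and
$$A_{CC}'A_{CC}=\begin{pmatrix}2+\tau&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad \tau=\frac{3(t-1)^2}{3t-2}.$$
It follows that $\|A_{C3}\|^2=8(2+\tau)/(4+3\tau)$. With $\sigma=s-1$, the two remaining entries of $K$ satisfy
$$K_{11}=3+\sigma+\tau,\qquad K_{11}+K_{33}=8+\frac{2\sigma^2}{1+2\sigma}+\frac{3\tau^2}{4+3\tau}.$$

Fix $\sigma+\tau=\epsilon>0$ small. The last expression is strictly convex in $\tau\in[0,\epsilon]$, decreasing at $0$ and increasing at $\epsilon$. A level slightly above its minimum is attained at two simple roots $\tau\in(0,\epsilon)$. Each of them gives two simple roots $t$ near $1$.

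We obtain four equivalent points, arbitrarily close to $A^\circ$, at which the map restricted to $\mathcal M_0$ is a local diffeomorphism. The polynomial $\Delta$ is not identically zero on $\mathcal M_0$, since $I_5\in\mathcal M_0$. A small perturbation of their common $K$ within $K_{24}=K_{25}=0$ therefore makes all four regular. ∎

**Lemma 7 (Wide rings).** *Every ring of width at least three has a junction, whatever the schemes inside its sectors.*

*Proof.* Apply Lemma 3 with $r=3$ and multiply row $v_0$ by $\kappa>0$. This gives a family $A_\eta$, affine in $\eta$, with
$$p(\zeta)=\kappa(1+2\zeta)\big(1+\zeta+(\tfrac14-\eta)\zeta^2\big).$$
The non-zero loop gains are $2$ and $\lambda_\pm=\frac12\pm\sqrt\eta$. The blocks $A_{jj}$ are positive diagonal matrices, so $\Delta_j(A_{jj})\neq0$. Near $\eta=0$ we have $\det A_\eta=p(1)\ne0$. By Eq. (1), $\Delta(A_\eta)$ is a non-vanishing multiple of $(1-2\lambda_+)(1-2\lambda_-)=-4\eta$. Hence $\nabla\Delta\neq0$ at the point $A^\circ$ with $\eta=0$, and $A_\eta$ is regular for small $\eta>0$.

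For each non-zero gain $\lambda$, choose $u_\lambda\neq0$ with $u_\lambda'(\lambda L-R)=0$. Deleting row and column $v_0$ from $\lambda L-R$ leaves a matrix that is triangular after reordering, with diagonal $\lambda$. We may therefore set the $v_0$ coordinate of $u_\lambda$ equal to $1/\kappa$. Its other coordinates are then independent of $\kappa$ and continuous in $(\lambda,\eta)$. Fix $\kappa$ so small that $u_2'u_{1/2}>0$ at $\eta=0$.

For each sign, apply Lemma 2 with $U=L'(u_2,u_{\lambda_\pm})$ and $\Lambda=\operatorname{diag}(2,\lambda_\pm)$. The entries of $G$ are the inner products of $u_2$ and $u_{\lambda_\pm}$, and
$$\Xi_{ab}=\frac{G_{ab}}{\Lambda_{aa}\Lambda_{bb}-1}.$$
As $\eta\downarrow0$, the diagonal of $\Xi$ stays bounded and its off-diagonal entry diverges. So $\Xi$ is invertible, $\Xi^{-1}\to0$, and $P^*-P\to0$.

By Eq. (5), $A\mapsto(P,N)$ is a local diffeomorphism at $A^\circ$. The pairs $(P^*,N)$ therefore come from admissible matrices $A^\pm_\eta$ that converge to $A^\circ$ and are equivalent to $A_\eta$. Their non-zero gains are $\frac12$, $1/\lambda_\pm$ and $\lambda_\mp$. By Eq. (1) they are regular for small $\eta>0$. The matrices $A_\eta$, $A_\eta^+$ and $A_\eta^-$ are distinct, because their largest gains differ. ∎

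**Lemma 8 (Structure).** *A tournament with at least two vertices that contains no copy of $\mathcal D$ is a chain or a ring.*

*Proof.* A *module* is a set such that each outside vertex points either to all of it or to none of it. Partition the vertices into $m\ge2$ modules, with $m$ minimal. If $m=2$ we have a chain. Otherwise choose one vertex from each part. The resulting tournament $\mathcal G$ contains no $\mathcal D$. By minimality it has no module of size between $2$ and $m-1$.

*Step 1: no vertex of $\mathcal G$ points to all of a directed triangle.* Suppose otherwise. Take a largest strongly connected set $X$, $|X|\ge3$, such that some vertex $v$ points to all of $X$. Since $X$ is not a module, some $x\notin X$ has arcs both to and from $X$. The set $X\cup\{x\}$ is strongly connected, so maximality gives $x\to v$.

Colour each vertex of $X$ by the direction of its arc with $x$. Take a shortest cycle $v_1\to v_2\to\dots\to v_\ell\to v_1$ in $X$ that uses both colours, numbered so that $v_1$ and $v_2$ differ in colour. Suppose $\ell\ge4$. Minimality forces $v_1\to v_3$, and the shorter cycle that skips $v_2$ must have a single colour. Since $v_2\to v_3$ and $v_1\to v_2$, the vertex $v_2$ forms a directed triangle with two consecutive vertices of $v_3,\dots,v_\ell,v_1$. That triangle uses both colours, a contradiction. So $\ell=3$.

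The triangle has an arc $a\to b$ with $x\to a$ and $b\to x$. Number $b$, $x$, $v$, the third vertex of the triangle, and $a$ as $1,\dots,5$. They form a copy of $\mathcal D$, a contradiction.

*Step 2: no directed triangle points entirely to one vertex.* Each completion of $\mathcal D$ contains the reverse of the configuration just found. If $2\to4$, take the triangle $\{1,2,3\}$ with $v=4$ and $x=5$. If $4\to2$, take the triangle $\{2,3,4\}$ with $v=5$ and $x=1$. So if the reverse of $\mathcal G$ contained $\mathcal D$, then $\mathcal G$ would too. Step 1 therefore applies to the reverse of $\mathcal G$.

*Step 3: $\mathcal G$ is a ring of single vertices.* Fix a vertex $v$. By Steps 1 and 2, its out-neighbours are transitively ordered as $a_1\to\dots\to a_r$, and its in-neighbours as $b_1\to\dots\to b_s$.

If $a_i\to b_j$, then $\{v,a_i,b_j\}$ is a directed triangle. Step 2 gives $a_{i'}\to b_j$ for $i'>i$, and Step 1 gives $a_i\to b_{j'}$ for $j'<j$. Hence the in-neighbours of $v$ to which $a_i$ points are $b_1,\dots,b_{c_i}$, with $c_i$ non-decreasing.

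None of the pairs $\{v,a_1\}$, $\{a_i,a_{i+1}\}$, $\{b_j,b_{j+1}\}$, $\{b_s,v\}$ is a module. So $c_1\geq1$, the $c_i$ are strictly increasing, and they take every value in $\{1,\dots,s\}$. Thus $r=s$ and $c_i=i$. In the cyclic order $v,a_1,\dots,a_r,b_1,\dots,b_r$, each vertex points to the next $r$. The original partition is therefore a ring. ∎

## Appendix C. Proofs

### Proof of Proposition 3

By Eq. (2) and induction, every listed polynomial divides $\Delta$. The proposed label is therefore locally constant on the regular matrices. We prove by induction on $n$ that it separates equivalent points. The case $n=1$ follows from the sign normalization.

Suppose that $A\ne A^*$ are regular and equivalent and have the same label. The map $A\mapsto K$ is a local diffeomorphism at both. After perturbing their common $K$, we may assume that all their diagonal blocks are nonsingular.

By Proposition 2, $K$ determines $p(1)^2$, $p(-1)^2$ and, when $w=2$, the product $p_0p_2$. The label gives the signs of $p(1)=\det A$ and, if $w\geq1$, of $p(-1)$. This determines $p$ when $w\le1$. When $w=2$ it determines $p_1$ and $p_0+p_2$, hence also $(p_0-p_2)^2$, and the label gives the remaining sign. So $p=p^*$.

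Eq. (1) and $p(1)\neq0$ show that $\lambda_a\lambda_b\ne1$ for all $a\le b$. Lemma 1 then gives $A^*=QA$, with $Q=\operatorname{diag}(Q_1,\dots,Q_m)$ orthogonal.

We claim that $\det Q_j=1$ for every $j$.

- If $d_j>w$, the sign of $\det A_{jj}$ is part of the label.
- If $|S_j|\le2$, both $A_{jj}$ and $A^*_{jj}$ are triangular with positive diagonal.
- At most one sector has both $d_j=w$ and $|S_j|\ge3$. Indeed, of any two sectors one points to the other, and a sector of size at least three would force $d_j\ge3>w$ for the other. For this last sector, the claim follows from $\det Q=\det A^*/\det A=1$.

Thus $A_{jj}$ and $A^*_{jj}=Q_jA_{jj}$ are equivalent regular points of the scheme on $S_j$, with the same label. By induction they coincide. Hence $Q=I_n$, a contradiction.

For solvability, the calculation above obtains $p$ from $K$ by at most three square roots. By Lemma 1, the block rows $A_{jj}'A_{j\cdot}$ are constant on the generic complex fibres of $A\mapsto(K,p)$. In characteristic zero they are therefore rational functions of $(K,p)$. By induction, $A_{jj}$ is obtained from $A_{jj}'A_{jj}$ by square roots. The rest of the block row then follows by solving linear equations. ∎

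### Proof of Proposition 1

Proposition 3 shows that (2) implies (1) and (3). Lemma 4 shows that each of (1) and (3) implies (4), and it proves the final statement. It remains to find a junction in every scheme that is not narrow.

If the scheme contains $\mathcal D$, apply Lemmas 6 and 5. Otherwise apply Lemma 8 to the scheme, then to its sectors, and so on. Since the scheme is not narrow, this process reaches a ring of width at least three on some set $X$. By Lemma 7 that ring has a junction $A^\circ$.

The set $X$ is a module, so each $C(v)$ in Lemma 5 is either empty or equal to $X$. The required minors are $1$ and $\det A^\circ$, which are non-zero. Lemma 5 gives a junction of the full scheme. ∎

### Proof of Corollary 1

In a ring, $n=d_j+|S_j|+d_{j+k+1}\ge2w+1$. So for $n\le6$ a scheme fails to be narrow exactly when it contains $\mathcal D$.

The two completions of $\mathcal D$ have in-degrees $(2,1,1,3,3)$ and $(2,2,1,2,3)$, so they are not isomorphic. Neither has a non-trivial automorphism. They account for $2\cdot5!=240$ schemes.

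A narrow scheme is encoded by an ordered rooted tree with $n$ labelled leaves and at most $2n-1$ nodes. There are at most $16^n\,n!$ such trees. ∎

### Proof of Proposition 4

Here $w=k=2s$. Choose distinct complex numbers $z_1,\dots,z_s$ in the region $\{|z|>1,\ \operatorname{Im}z>0\}$. Lemma 3 gives an admissible matrix $A(z)$ with
$$p(\zeta)=\prod_{a=1}^s(1+\zeta z_a)(1+\zeta\bar z_a).$$
This matrix depends continuously on the unordered set $\{z_1,\dots,z_s\}$.

*Existence.* For a non-empty $I\subseteq\{1,\dots,s\}$, let the real matrix $U$ span the invariant subspace of $\Gamma'$ that belongs to $\{z_a,\bar z_a:a\in I\}$. The matrix
$$\Xi=\sum_{j\ge1}(\Lambda^{-j})'G\Lambda^{-j}$$
is positive definite and solves the equation of Lemma 2. So $P^*$ is positive definite and banded. Write $P^*=L^{*\prime}L^*$, with $L^*$ lower triangular and with positive diagonal. Solving from the last row upwards shows that $L^*$ lies in the band.

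Then $A^I=L^*+(L^{*\prime})^{-1}N$ is admissible and equivalent to $A(z)$. Its gains are those of $A(z)$, with the pairs in $I$ inverted. Put $A^\varnothing=A(z)$. No product of two gains of $A^I$ equals one, so $A^I$ is regular by Eq. (1).

*Exhaustiveness.* Let $A^*$ be any equivalent admissible matrix. Its polynomial $p^*$ is real, has degree at most $w$, and satisfies $p^*(0)>0$ and
$$p^*(\zeta)p^*(1/\zeta)=p(\zeta)p(1/\zeta).$$
The right side has $2w$ simple zeros. So $p^*$ takes one zero from each reciprocal pair, and its zeros are closed under conjugation. It therefore equals the polynomial of some $A^I$. Lemma 1 and the positive diagonals give $A^*=A^I$.

*Permutations.* The region containing the $z_a$ is open and connected in the plane. We can move each $z_a$ within it to $z_{\sigma(a)}$ without collisions. The covariance matrix of $A(z)$ then traces a closed path. Each solution continues uniquely by the inverse function theorem, and its gains vary continuously. Thus $A^I$ arrives at $A^{\sigma(I)}$. ∎

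### Proof of Corollary 2

An enumeration that is continuous on $\mathcal C$ would return every solution to itself around the path. So the enumeration is discontinuous. There are then an index $i$ and a sequence $\Sigma_j\to\Sigma_0$ in $\mathcal C$ such that $A^{(i)}(\Sigma_j)$ converges to a solution at $\Sigma_0$ other than $A^{(i)}(\Sigma_0)$.

For large $j$, the open balls of radius $\delta/3$ around $A^{(i)}(\Sigma_j)$ and $A^{(i)}(\Sigma_0)$ are disjoint. At a fixed sample size, the total variation distance between the two distributions of the data tends to zero. The two error probabilities therefore sum to at least $1-o(1)$, which gives the bound. ∎

### Calculations for Section III.2

Eliminating variables $2,\dots,5$ with unit pivots gives $\det A(e,t)=2-e+3t^2$. Setting the entries $(1,4),(2,5),(3,5),(4,5),(2,4),(3,4),(2,3)$ of $HA(e,t)$ to zero gives, again with pivots $\pm1$,
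$$H_{45}=-H_{14}=H_{15},\quad H_{24}=-H_{25}=H_{12},\quad H_{34}=-H_{35}=H_{13},\quad H_{23}=3tH_{12}.$$
The entries $(1,2),(3,1),(5,1)$ are then linear in $(H_{12},H_{13},H_{15})$, with determinant
$$\det\begin{pmatrix}1&t&-1\\-3t&e-1&0\\1&0&-(1+e)\end{pmatrix}=e(1-e)-3(1+e)t^2 .$$
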